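# Capacity of a Class of Gaussian Broadcast Relay Networks with Independent Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a source that sends separate messages to several destinations over a Gaussian network, helped by full-duplex relays. Earlier capacity regions for this model assume physical degradedness, so that the noise of a weak node contains the noise of every stronger node. Here all the noises are independent. The network is feed-forward, each link gain is the product of a transmitter factor and a receiver factor, and each node other than the source is either a relay or a destination.

A new upper bound shows that decode-and-forward with superposition coding achieves the entire capacity region under a total power constraint, provided that the noise levels and gains satisfy explicit separation conditions. The conditions do not involve the power, and they allow any number of relays and destinations in any order. With equal transmit gains, a factor of six between successive noise variances suffices. When the relays precede the destinations, the capacity region is also found under individual power constraints in two explicit regimes.

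For a relay placed between two destinations, with noise variances $N_1\le N_2<N_3$, a total power constraint and a small enough relay gain, the separation condition is sharp. Decode-and-forward is optimal if $1/N_1>1/N_2+1/N_3$. If the inequality is reversed, it is strictly suboptimal wherever both rates are positive.

## I. Introduction

Relaying and broadcasting are both well understood in their degraded forms. Cover and El Gamal [1] showed that Decode-and-Forward (DF) is optimal for the physically degraded relay channel, and this was extended to several relays in [2], [3]. Bergmans [4] showed that superposition coding is optimal for the Gaussian broadcast channel. The two uses of degradedness are quite different, however. In a broadcast channel the correlation between the receiver noises does not affect capacity. In a relay channel it does, because a relay with independent noise holds a second look at the source and may forward that look without decoding it.

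Networks that combine the two problems were studied in [5], [6]. Liang and Veeravalli [6] found the capacity region of the degraded Gaussian channel in which the stronger destination is also the relay. Bhaskaran [7] and Behboodi and Piantanida [8], [9] found that of the degraded Gaussian broadcast relay channel (BRC) with one dedicated relay. The latter authors also gave inner bounds for two relays, and solved the semi-degraded case in which the relay lies between the destinations; see also [10]. These converses all require physical degradedness, which separate receivers with their own thermal noise do not satisfy.

For independent noises, general networks have been characterized to within a gap that grows with the number of nodes [11]. Exact results are available under phase fading [5], where the cut-set bound can be reached. Without fading, that bound is strictly loose already for one relay and one destination [12], [13].

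This paper gives exact capacity regions for Gaussian broadcast relay networks with independent noises. To our knowledge, they are the first for time-invariant channels in which the source and relay signals add at the destinations. They hold for feed-forward networks with product-form gains and dedicated relays, under the conditions of Definition 2 below. The class includes the four-node Gaussian channel of [7], [8] with its noises made independent, and five-node channels with two relays. It also includes lines of equally spaced relays, of any length, with at least a fourfold power loss per hop. The most delicate case is a relay preceded by a destination, since that relay faces interference that it cannot decode. There we also locate the noise threshold at which the formula of the degraded case stops being correct.

The converse charges each relay for the noise that it forwards. It starts from the past-and-future auxiliary variable of Gohari and Nair [12] and of El Gamal, Gohari and Nair [13]. For one relay and one destination, it amounts to an estimate of the bound in [13]. The estimate uses Talagrand's inequality [14], and transportation arguments have been used before in converses for interference and primitive relay channels [15], [16]. The new step is to measure forwarded noise by the slack in Bergmans' entropy power argument. This allows the charges to be added along a whole network in the presence of other messages.

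Section II contains the definitions and results, and Sections III to V contain the proofs.

## II. Problem Definitions and Main Results

### A. Problem Definition

Node $0$ is the source. Each node $k\in\{1,\dots,K\}$ is either a relay or a destination, and node $K$ is a destination. The set of relays is $\mathcal L$. Node $k$ receives

$$Y_k=T_k+Z_k,\qquad T_k=X_0+X_1+\dots+X_{k-1}, \tag{1}$$

where $X_j=0$ if $j$ is a destination. The noises $Z_k\sim\mathcal N(0,N_k)$ are independent across nodes and time, and $0<N_1\le\dots\le N_K$. We put $N_0=0$. Logarithms are natural.

**Definition 1 (code and capacity region).** Each destination $k$ wants a uniform message $W_k$ of rate $R_k$, and the messages are independent. A code of length $n$ consists of an encoder mapping the messages to $X_0^n$, relay functions $X_{k,i}=f_{k,i}(Y_k^{i-1})$, and decoders $\hat W_k(Y_k^n)$. Write $\|X\|^2=n^{-1}\sum_i\mathbb E X_i^2$. The code satisfies one of the following:

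- *individual constraints* $\|X_j\|^2\le P_j$ for $j\in\{0\}\cup\mathcal L$, with $P_j>0$;
- a *total constraint* $\sum_{j\in\{0\}\cup\mathcal L}\|X_j\|^2/g_j^2\le P$, with transmit gains $g_j>0$.

The capacity region is the closure of the set of rate vectors $R$ for which the average error probability can be made to vanish.

We set $R_k=0$ at relays, and $P_k=g_k=0$ at destinations. After rescaling, (1) describes every network with unit noises whose gain from $j$ to $k$ is $g_j/\sqrt{N_k}$ for $j<k$ and zero otherwise. One-way propagation along a line with exponential path loss has this form.

### B. Inner Bound on the Capacity Region

For a rate vector $R$, define

$$\rho_k=R_k+\dots+R_K,\qquad Q_k=(N_k-N_{k-1})\,(e^{2\rho_k}-1). \tag{2}$$

Let $G_k=\sum_{j<k}g_j^2$. Starting from $B_0=0$, and for as long as the terms are nonnegative, define

$$B_{k+1}=\big(\sqrt{B_k}+\sqrt{P_k}\big)^2-Q_{k+1}. \tag{3}$$

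**Theorem II.1.** The following regions are achievable under the total and the individual constraints, respectively:

$$\mathscr R_{\rm tot}=\Big\{R:\ \sum_{k=1}^K\frac{Q_k}{G_k}\le P\Big\},\qquad \mathscr R_{\rm ind}=\big\{R:\ B_k\ge0\text{ for }k=1,\dots,K\big\}.$$

*Main ideas for coding:* The scheme combines the sliding-window DF of [2] with superposition coding. The nodes before $k$ coherently send a layer of power $Q_k$, and node $k$ decodes $W_k,\dots,W_K$. A message wanted by several destinations can therefore be counted as a message for the last of them. In this way all the results below also cover common messages.

*Comparison to known regions:* With one relay followed by two destinations, $\mathscr R_{\rm ind}$ is the capacity region of the degraded Gaussian BRC [7], [8]. With one destination, $\mathscr R_{\rm tot}$ is the DF rate used for relay placement in [17]. The contribution of this paper is the converse.

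### C. Capacity Region with Independent Noises

Let $u(k)$ be the last destination before $k$, with $u(k)=0$ if there is none. For $k<K$, let $v(k)$ be the first destination after $k$, and put

$$\frac1{\tilde N_k}=\sum_{k<j\le v(k)}\frac1{N_j},\qquad \eta_k=\frac{N_k}{\tilde N_k}.$$

Thus $\eta_k<1$ means that node $k$ hears better than the nodes $k+1,\dots,v(k)$ would by pooling their observations. Note that $\eta_0=0$.

**Definition 2 (separated network, admissible ratios).** The network is *separated* if $\eta_k<1$ and $\eta_{u(k)}<1$ for every relay $k$. In that case, for each relay put

$$\theta_k=\begin{cases}\dfrac{\eta_k^2}{1-\eta_k}, & u(k)=0,\\[2ex] \dfrac{\eta_k}{(1-\eta_k)(1-\eta_{u(k)})}, & u(k)\ge1.\end{cases}$$

Consider numbers $t_1,\dots,t_K$ that are positive at relays and zero at destinations. They are *admissible* if

$$t_k\ge\theta_k\,(1+t_{k+1})\quad\text{for every relay }k. \tag{4}$$

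Any such numbers, admissible or not, define weights $w_1,\dots,w_K$. Let $w_1=1$. Let $w_{k+1}=w_kt_k/(1+t_k)$ if $k$ is a relay, and $w_{k+1}=w_k$ otherwise. At a relay,

$$w_kT_k^2+w_kt_kX_k^2=w_{k+1}T_{k+1}^2+(w_k-w_{k+1})(T_k-t_kX_k)^2 .$$

Summing over the relays gives the power identity

$$\|X_0\|^2+\sum_{k\in\mathcal L}w_kt_k\|X_k\|^2=\sum_{k\in\mathcal L}(w_k-w_{k+1})\|T_k-t_kX_k\|^2+w_K\|T_K\|^2. \tag{5}$$

**Theorem II.2 (upper bound).** Let the network be separated and let $t$ be admissible. If $R$ is achievable by codes for which the left side of (5) is at most $P'$, then

$$\sum_{k=1}^K w_kQ_k\le P'.$$

**Theorem II.3 (total power).** Suppose that the network is separated and that the ratios $t_k=G_k/g_k^2$, $k\in\mathcal L$, are admissible. Then, for every $P$, the capacity region under the total constraint is

$$\Big\{R:\ \sum_{k=1}^K\frac{N_k-N_{k-1}}{G_k}\Big(e^{2(R_k+\dots+R_K)}-1\Big)\le P\Big\}.$$

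**Corollary 1.** Theorem II.3 applies in both of the following cases, for any number of relays and destinations.

(a) The source and relays have equal transmit gains, and $N_{k+1}\ge6N_k$ whenever $k$ or $k+1$ is a relay. The order of the relays and destinations is arbitrary.

(b) The source is at position $0$ of a line, the relays are at $1,\dots,L$, and the destinations are anywhere in $[L+1,\infty)$. The receivers have unit noise, signals travel forward only, and the power gain over a distance $d$ is $\gamma^d$ with $\gamma\le1/4$.

**Theorem II.4 (individual powers).** Let the network be separated, with individual constraints. Suppose that $R\in\mathscr R_{\rm ind}$ has $B_K=0$ and that the ratios $t_k=\sqrt{B_k/P_k}$, $k\in\mathcal L$, are admissible. Then no other vector $R'\ge R$ is achievable.

Moreover, suppose that the relays are the nodes $1,\dots,L$. Then $\mathscr R_{\rm ind}$ is the capacity region, for any number of destinations, in both of the following cases.

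(a) The source and relays have equal powers, and $N_{k+1}\ge4N_k$ for $k=1,\dots,L$.

(b) There is one relay and, with $\eta=N_1/N_2$ and $\theta=\eta^2/(1-\eta)$,

$$\frac{P_0}{P_1}\ge\theta^2+\frac{\eta}{1-\eta}(1+\theta)^2 .$$

Case (b) shows that the region of [7], [8] remains the capacity region with independent noises, in an explicit range of parameters. The next theorem shows that such a conclusion is not automatic, even for a very weak relay. It concerns the semi-degraded order.

**Theorem II.5 (sharp threshold).** Let nodes $1$ and $3$ be destinations and node $2$ a relay, with $N_1\le N_2<N_3$ and a total constraint $P>0$. Put $t=g_0^2/g_2^2$.

(a) If $1/N_1>1/N_2+1/N_3$ and $t\ge\theta_2$, the capacity region is $\mathscr R_{\rm tot}$.

(b) Suppose that $1/N_1<1/N_2+1/N_3$, or equivalently that $\chi=N_1N_3/(N_3-N_1)-N_2$ is positive. If

$$t\,\chi>\frac{(N_2-N_1)N_3^2}{(N_3-N_1)^2}, \tag{6}$$

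then every boundary point of $\mathscr R_{\rm tot}$ with $R_1,R_3>0$ is an interior point of the capacity region.

## III. Proof of Theorem II.1

Put $q_k=Q_1+\dots+Q_k$ and $q_0=0$. Define $s_1=0$ and $N_m+s_{m+1}=(N_m+s_m)e^{2R_m}$. Induction on $k$ gives

$$N_k+q_k=(N_k+s_k)e^{2\rho_k}. \tag{7}$$

Hence $s_{k+1}\le q_k$ and $s_{K+1}=q_K$. Let $p_{ml}$ be the length of $(s_m,s_{m+1}]\cap(q_{l-1},q_l]$. Then $\sum_mp_{ml}=Q_l$, and $p_{ml}=0$ for $l>m$.

*Code Generation:* Messages $W_m[\beta]$, $\beta=1,\dots,J$, of rates $(1-\epsilon)R_m$ are sent in $J+K-1$ blocks. Messages with $\beta$ outside this range are fixed. For each block $b$ and each pair $(m,l)$, draw an independent codebook with i.i.d. $\mathcal N(0,p_{ml})$ entries, indexed by $(W_m,\dots,W_K)[b-l+1]$. The layer $U_l$ is the sum over $m$ of the selected codewords.

*Encoding Part:* Choose $\kappa_k\in[0,1]$, with $\kappa_0=0$ and with $\kappa_k=1$ at destinations. Starting from $C_K=0$, set

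$$C_k=\kappa_k(U_{k+1}+C_{k+1}),\qquad X_k=(1-\kappa_k)(U_{k+1}+C_{k+1}).$$

Then $T_k=U_1+\dots+U_k+C_k$. Both $C_k$ and $X_k$ involve only layers $l>k$. So in block $b$ they depend only on messages $W_m[\beta]$ with $m>k$ and $\beta\le b-k$.

*Decoding Part:* Node $k$ decodes $(W_k,\dots,W_K)[\beta]$ at the end of block $\beta+k-1$, which is early enough for the encoding above. It uses joint typicality over the blocks $\beta+l-1$, $l=1,\dots,k$.

Assume that all earlier decisions are correct. In block $\beta+l-1$, the node subtracts the codewords $(m,l')$ with $m\ge k$ and $l'>l$, which it knows. It treats as noise the layers below $l$ and the codewords with $m<k$. The resulting noise power is $N_k+\max\{q_{l-1},s_k\}$.

Consider the error event in which $j\ge k$ is the largest index of a wrong message. The candidate codewords $(m,l)$ with $k\le m\le j$ are then independent of those sent. The mutual informations of the $k$ blocks telescope. By the packing lemma, the event has vanishing probability if

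$$(1-\epsilon)(R_k+\dots+R_j)<\frac12\log\frac{N_k+\min\{q_k,s_{j+1}\}}{N_k+s_k}.$$

If the minimum is $q_k$, the right side equals $\rho_k$ by (7). Otherwise it equals

$$\sum_{m=k}^j\frac12\log\frac{N_k+s_{m+1}}{N_k+s_m}\ \ge\ \sum_{m=k}^jR_m,$$

because $N_k\le N_m$. Thus all decoders succeed.

*Powers:* For individual constraints, take $\kappa_k=\sqrt{B_k}/(\sqrt{B_k}+\sqrt{P_k})$ at the relays. By (3) and backward induction, $C_k$ has power at most $B_k$ and $X_k$ has power at most $P_k$.

For the total constraint, take $t_k=G_k/g_k^2$ and $\kappa_k=t_k/(1+t_k)$ at the relays. Then

$$w_k=g_0^2/G_k\ \text{ for all }k,\qquad w_kt_k=g_0^2/g_k^2\ \text{ for }k\in\mathcal L. \tag{8}$$

At each relay, $T_k-t_kX_k=U_1+\dots+U_k$ has power $q_k$, and $T_K$ has power $q_K$. By (5) and summation by parts, the total power is $\sum_kQ_k/G_k$.

Finally, apply the construction to $\lambda R$ with $\lambda<1$, keeping the same $\kappa_k$. Since $Q_k(\lambda R)\le\lambda Q_k(R)$, every transmitter has a power margin. A node stays silent in any block in which it would exceed its allotted power, and this has vanishing probability. Letting $J\to\infty$, $\epsilon\to0$ and $\lambda\to1$ completes the proof. ∎

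## IV. Proof of Theorem II.2

Write $\mathcal E(A|S)=(2\pi e)^{-1}\exp\big(\tfrac2n h(A^n|S)\big)$ for the entropy power. We use three known facts.

1. *Conditional entropy power inequality (EPI)* [4], [18]. If $Z^n$ is i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $(A^n,S)$, then $\mathcal E(A+Z|S)\ge\mathcal E(A|S)+\sigma^2$.
2. *Talagrand's inequality* [14]. If $\xi\sim\mathcal N(0,a)$, $\varphi$ is nondecreasing and $\varphi(\xi)$ has law $\mu$, then $\mathbb E(\varphi(\xi)-\xi)^2\le2a\,D_{\rm KL}(\mu\,\|\,\mathcal N(0,a))$.
3. *Csiszár's sum identity* [18]. When the terms are finite, $\sum_iI(O^{i-1};Y_i|M,Y_{i+1}^n)=\sum_iI(Y_{i+1}^n;O_i|M,O^{i-1})$.

### A. Pooling the Downstream Observations

Fix a code with finite powers, and let $M_k$ be the collection of messages $W_l$ with $l\ge k$. For $1\le k<K$ and $v=v(k)$, put

$$\tilde Z_k=\tilde N_k\sum_{k<j\le v}\frac{Z_j}{N_j},\qquad \tilde Y_k=T_{k+1}+\tilde Z_k .$$

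The noise $\tilde Z_k$ has variance $\tilde N_k$. The differences $Z_j-\tilde Z_k$, $k<j\le v$, are uncorrelated with $\tilde Z_k$. They are therefore independent of the messages and $\tilde Y_k^n$. Moreover,

$$Y_j=\tilde Y_k+X_{k+1}+\dots+X_{j-1}+(Z_j-\tilde Z_k).$$

By induction on $j$, the sequence $Y_v^n$ is a function of $\tilde Y_k^n$ and these differences. This gives the Markov chain

$$M_1\to\tilde Y_k^n\to Y_{v(k)}^n. \tag{9}$$

If $k$ is a destination, then $T_{k+1}=T_k$ and $\tilde N_k\ge N_k$. The last inequality follows from separation if $k+1$ is a relay, and from $N_{k+1}\ge N_k$ otherwise. So $\tilde Y_k^n$ is a stochastically degraded version of $Y_k^n$. By (9), the output of each destination is then stochastically degraded with respect to that of every earlier destination.

In the rest of this section, $R_l$ stands for $n^{-1}I(W_l;Y_l^n)$, and $\rho_k$ and $Q_k$ are computed from these values. By Fano's inequality and the monotonicity and continuity of (2), it suffices to bound $\sum_kw_kQ_k$ by the left side of (5). Independence of the messages and the degradedness just shown give, for every destination $v$,

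$$I(M_v;Y_v^n)\ge\sum_{l\ge v}I(W_l;Y_v^n)\ge n\rho_v,\qquad I(W_v;Y_v^n|M_{v+1})\ge nR_v. \tag{10}$$

### B. The Cost of Forwarding Noise

A noisier observation of a signal carries less information, provided that the noises are independent of everything else. The first lemma bounds how far this can fail when they are not.

**Lemma 1.** Let $D\sim\mathcal N(0,a)$ and $\tilde D\sim\mathcal N(0,b)$, with $0<a<b$. Let $S$ be a random vector for which $d=I(S;D)$ and $\tilde d=I(S;\tilde D)$ are finite. Let $M$, $V$ and $\tau$ be functions of $S$, with $M$ finite-valued and $\tau$ real. Then

$$I(M;\tau+\tilde D|V)-I(M;\tau+D|V)\le\frac{\big(\sqrt{ad}+\sqrt{b\tilde d}\,\big)^2}{b-a}.$$

*Proof.* Only the laws of $(S,D)$ and $(S,\tilde D)$ matter, so we may choose the coupling. Take $\xi\sim\mathcal N(0,a)$ and $\xi'\sim\mathcal N(0,b-a)$, independent of each other and of $S$, and let $\tilde\xi=\xi+\xi'$. Given $S$, use the conditional quantile functions to realize $D$ as a nondecreasing function of $\xi$, and $\tilde D$ as a nondecreasing function of $\tilde\xi$.

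Put $\zeta=D-\xi$ and $\tilde\zeta=\tilde D-\tilde\xi$. Talagrand's inequality, averaged over $S$, gives

$$\mathbb E\zeta^2\le2ad,\qquad \mathbb E\tilde\zeta^2\le2b\tilde d .$$

Since $\mathbb E\tilde D^2=\mathbb E\tilde\xi^2$, we have $2\,\mathbb E[\tilde\xi\tilde\zeta]=-\mathbb E\tilde\zeta^2$. Also, $\mathbb E[\xi'|S,\tilde\xi]=(1-a/b)\tilde\xi$, and $\xi'$ is independent of $\zeta$. Therefore $\Delta=\tilde D-D=\xi'+\tilde\zeta-\zeta$ satisfies

$$\mathbb E\Delta^2=b-a+\frac ab\,\mathbb E\tilde\zeta^2+\mathbb E\zeta^2-2\,\mathbb E[\zeta\tilde\zeta]\le b-a+2a\tilde d+2ad+4\sqrt{ab\,d\tilde d}.$$

The Gaussian maximum entropy bound and $\log(1+x)\le x$ now give

$$h(\Delta)\le\tfrac12\log\big(2\pi e(b-a)\big)+\frac{ad+a\tilde d+2\sqrt{ab\,d\tilde d}}{b-a}.$$

By data processing, $I(D;\tilde D|S)\le I(\xi;\tilde\xi)=\frac12\log\frac b{b-a}$. Hence

$$h(\Delta|S,D)=h(\tilde D|S)-I(D;\tilde D|S)\ge\tfrac12\log\big(2\pi e(b-a)\big)-\tilde d .$$

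Subtracting shows that $I(S,D;\Delta)$ is at most the claimed bound. Finally,

$$I(M;\tau+\tilde D|V)\le I(M;\tau+D,\Delta|V)\le I(M;\tau+D|V)+I(S,D;\Delta).\qquad∎$$

The second lemma says that the downstream nodes can learn more than a relay only if the EPI is loose, and only in proportion to its slack.

**Lemma 2.** Let $k$ be a relay, and let $u=u(k)$, $v=v(k)$ and $M=M_v$. Put $s=\mathcal E(Y_u|M)-N_u\ge0$ if $u\ge1$, and $s=0$ if $u=0$. Define $\delta_k$ by

$$\mathcal E(\tilde Y_k|M)=(s+\tilde N_k)\,e^{2\delta_k}.$$

Then $\delta_k\ge0$ and

$$I(M;\tilde Y_k^n)\le I(M;Y_k^n)+n\,c_k\delta_k,\qquad c_k=\frac{\eta_k}{(1-\eta_k)(1-\eta_u)}.$$

*Proof.* Write $\tilde Y=\tilde Y_k$.

*(i) A representation of the noises.* Let $\mathbf D=(D_{u+1},\dots,D_k)$ and $\tilde D$ be jointly Gaussian with mean zero and covariance

$$\operatorname{diag}(N_{u+1},\dots,N_k,\tilde N_k)-N_u\mathbf 1\mathbf 1^{\mathsf T}.$$

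This matrix is positive definite, because $N_u\big(\sum_{u<j\le k}1/N_j+1/\tilde N_k\big)=\eta_u<1$. Take $(\mathbf D,\tilde D)$ i.i.d. in time and independent of the messages and of $Z_1,\dots,Z_u$. With $Z_0=0$, realize

$$Z_j=Z_u+D_j\quad(u<j\le k),\qquad \tilde Z_k=Z_u+\tilde D .$$

These noises are again mutually independent, with the correct variances. They are also independent of the messages and $T_{u+1}^n$, because a destination does not transmit. So none of the quantities in the lemma changes.

Put $A=T_{u+1}+Z_u$. This is $Y_u$ if $u\ge1$, and $X_0$ if $u=0$. With $\tau=A+X_{u+1}+\dots+X_{k-1}$, we have

$$Y_k=\tau+D_k,\qquad \tilde Y=\tau+X_k+\tilde D .$$

The variances of $D_k$ and $\tilde D$ are $a=N_k-N_u$ and $b=\tilde N_k-N_u$, and $0<a<b$. Let $\alpha=N_u\sum_{u<j\le k}1/N_j=\eta_u-N_u/\tilde N_k$. By the Sherman–Morrison formula, $\mathbb E[\tilde D|\mathbf D]$ has variance $\nu=N_u\alpha/(1-\alpha)$. Consequently

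$$1-\frac\nu b=\frac{\tilde N_k(1-\eta_u)}{b(1-\alpha)}\ge\frac{1-\eta_u}{1-\alpha},\qquad (\sqrt a+\sqrt\nu)^2\le\frac{N_k}{1-\alpha}. \tag{11}$$

The second bound is Cauchy–Schwarz, applied to $(\sqrt a,\sqrt{N_u})$ and $\big(1,\sqrt{\alpha/(1-\alpha)}\big)$.

*(ii) What the future reveals about the noise.* At time $i$, let

$$O_i=(A_i,\mathbf D_i),\quad \Pi_i=(M,O^{i-1}),\quad F_i=\tilde Y_{i+1}^n,\quad S_i=(\Pi_i,A_i,F_i).$$

For $u<j\le k$, both $Y_j^{i-1}$ and $X_{j,i}$ are functions of $O^{i-1}$. Since $(\mathbf D_i,\tilde D_i)$ is independent of $(\Pi_i,A_i)$, we may define

$$d_i=I(S_i;\mathbf D_i)=I(F_i;\mathbf D_i|\Pi_i,A_i),\qquad \tilde d_i=I(S_i;\tilde D_i)=I(F_i;\tilde D_i|\Pi_i,A_i).$$

The residuals $\tilde D_i-\mathbb E[\tilde D_i|\mathbf D_i]$ are i.i.d. with variance $b-\nu>0$ and are independent of $(M,O^n)$. So $I(O^n;\tilde Y^n|M)$ is finite, and hence so are the informations used below.

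The residual at time $i$ is independent of $(S_i,\mathbf D_i)$. The EPI and convexity of the exponential therefore give

$$e^{-2\tilde d_i}\ge\frac\nu b\,e^{-2d_i}+1-\frac\nu b\ge e^{-2d_i\nu/b}.$$

That is,

$$b\,\tilde d_i\le\nu\,d_i. \tag{12}$$

*(iii) The slack pays for it.* By the chain rule and Csiszár's identity,

$$\begin{aligned}h(\tilde Y^n|M)&=\sum_i\big[h(\tilde Y_i|\Pi_i,F_i)+I(O^{i-1};\tilde Y_i|M,F_i)\big]\\&=\sum_i\big[h(\tilde Y_i|\Pi_i)+I(F_i;A_i,\mathbf D_i|\Pi_i)-I(F_i;\tilde Y_i|\Pi_i)\big]\\&\ge\sum_ih(\tilde Y_i|\Pi_i)+\sum_i(d_i-\tilde d_i).\end{aligned}$$

The last step holds because $\tilde Y_i$ is a function of $(\Pi_i,A_i,\tilde D_i)$.

Next, $h(\tilde Y_i|\Pi_i)=h(A_i+\tilde D_i|M,A^{i-1})$. For $u\ge1$, apply the EPI to each letter and use the convexity of $x\mapsto\log(e^x+2\pi eb)$, as in [19]. This gives

$$\sum_ih(\tilde Y_i|\Pi_i)\ge\frac n2\log\big(2\pi e(\mathcal E(A|M)+b)\big)=\frac n2\log\big(2\pi e(s+\tilde N_k)\big).$$

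For $u=0$, the sequence $A^n$ is a function of $M$, and the two ends of this display are equal. Together with (12), we obtain

$$n\delta_k\ge\Big(1-\frac\nu b\Big)\sum_id_i\ge0. \tag{13}$$

*(iv) Comparison with the relay.* Let $V_i=(Y_k^{i-1},F_i)$, which is the auxiliary variable of [12], [13]. A telescoping sum gives

$$I(M;\tilde Y^n)-I(M;Y_k^n)=\sum_i\big[I(M;\tilde Y_i|V_i)-I(M;Y_{k,i}|V_i)\big].$$

The input $X_{k,i}$ is a function of $V_i$ and can be removed from $\tilde Y_i$. The variables $M$, $V_i$ and $\tau_i$ are functions of $S_i$, and $I(S_i;D_{k,i})\le d_i$. By Lemma 1 and (12), the $i$th term is at most $(\sqrt a+\sqrt\nu)^2d_i/(b-a)$. By (11) and (13), the sum is at most

$$\frac{N_k}{(\tilde N_k-N_k)(1-\eta_u)}\,n\delta_k=n\,c_k\delta_k.\qquad∎$$

### C. Summation Along the Network

Let $u$ be $0$ or a destination other than $K$, and let $v=v(u)$. Define $M$ and $s$ as in Lemma 2. The nodes strictly between $u$ and $v$, if any, are relays, and $\rho_k=\rho_v$ for $u<k\le v$.

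For $u<k\le v$, put

$$\mu_k=\frac{w_k}{1+t_k},\qquad x_k=\log\frac{\mathcal E(Y_k|M)}{s+N_k}.$$

Thus $\mu_k=w_k-w_{k+1}$ at a relay, $\mu_v=w_v$, and $\sum_{j=k}^v\mu_j=w_k$.

At a relay, $w_{k+1}=t_k\mu_k$, so (4) says that $\mu_{k+1}\ge\theta_k\mu_k$. If $u=0$, then $s=0$ and $\theta_k=c_kN_k/\tilde N_k$. If $u\ge1$, then $\theta_k=c_k$ and $\tilde N_k>N_k$. In both cases,

$$\mu_{k+1}(s+\tilde N_k)\ge c_k\,\mu_k(s+N_k). \tag{14}$$

We have $x_{u+1}\ge0$. For $u\ge1$ this follows from $T_{u+1}=T_u$ and the EPI, and for $u=0$ it holds with equality.

For a relay $k$, the output $Y_{k+1}$ is distributed, jointly with $M$, as $\tilde Y_k$ plus independent noise of variance $N_{k+1}-\tilde N_k$. By the EPI,

$$(s+N_{k+1})e^{x_{k+1}}\ge(s+\tilde N_k)e^{2\delta_k}+N_{k+1}-\tilde N_k .$$

Concavity of the logarithm gives $(s+N_{k+1})x_{k+1}\ge2\delta_k(s+\tilde N_k)$. With (14), this yields

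$$\mu_{k+1}(s+N_{k+1})\,x_{k+1}\ge\mu_k(s+N_k)\,2c_k\delta_k. \tag{15}$$

By (9), (10) and Lemma 2, every relay in the segment has $I(M;Y_k^n)\ge n(\rho_v-c_k\delta_k)$. Using $e^x\ge1+x$, we get

$$\mathcal E(Y_k)\ge e^{2\rho_v}(s+N_k)(1+x_k-2c_k\delta_k). \tag{16}$$

For each destination $v$, define $\Psi_v=e^{2\rho_v}\mathcal E(Y_v|M_v)$, and set $\Psi_0=0$. Then

$$\Psi_v\ge e^{2\rho_v}(s+N_v)(1+x_v). \tag{17}$$

Add (16) and (17) with the weights $\mu_k$. By (15), what each relay saves through $\delta_k$ is outweighed by the term $x_{k+1}$ of the next node. Hence

$$\sum_{u<k<v}\mu_k\,\mathcal E(Y_k)+w_v\Psi_v\ge e^{2\rho_v}\sum_{u<k\le v}\mu_k(s+N_k). \tag{18}$$

Summation by parts gives

$$\sum_{u<k\le v}\mu_kN_k=w_{u+1}N_u+\sum_{u<k\le v}w_k(N_k-N_{k-1}).$$

Also, $e^{2\rho_v}(s+N_u)\ge\Psi_u$. This is trivial for $u=0$. For $u\ge1$ it holds because (10) gives $\mathcal E(Y_u|M_v)\ge e^{2R_u}\mathcal E(Y_u|M_u)$. Subtracting $\sum_{u<k\le v}\mu_kN_k$ from both sides of (18), we find

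$$\sum_{u<k<v}\mu_k\big(\mathcal E(Y_k)-N_k\big)+w_v(\Psi_v-N_v)\ge w_{u+1}(\Psi_u-N_u)+\sum_{u<k\le v}w_kQ_k .$$

Now sum over all segments. The terms in $\Psi$ telescope, because $w_{u+1}=w_u$ at a destination. Since $\Psi_K\le\mathcal E(Y_K)$ by (10),

$$\sum_{k\in\mathcal L}(w_k-w_{k+1})\big(\mathcal E(Y_k)-N_k\big)+w_K\big(\mathcal E(Y_K)-N_K\big)\ge\sum_{k=1}^Kw_kQ_k. \tag{19}$$

Finally, $X_{k,i}$ is a function of $Y_k^{i-1}$, so $h(Y_k^n)\le\sum_ih(Y_{k,i}-t_kX_{k,i})$. The noise $Z_{k,i}$ is independent of $(T_{k,i},X_{k,i})$. The maximum entropy bound and Jensen's inequality then give

$$\mathcal E(Y_k)-N_k\le\|T_k-t_kX_k\|^2 .$$

Thus the left side of (19) is at most the right side of (5), which proves the theorem. ∎

## V. Proofs of Theorems II.3, II.4 and II.5

### A. Proof of Theorem II.3 and Corollary 1

By (8), the left side of (5) is $g_0^2$ times the total power. Theorem II.2 gives $\sum_kQ_k/G_k\le P$, and Theorem II.1 gives achievability.

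In case (a) of the corollary, every $\eta$ appearing in Definition 2 is less than $\sum_{j\ge1}6^{-j}=1/5$. So the network is separated and $\theta_k<5/16$. At a relay, $t_k$ is the number of transmitters before $k$. Hence $t_k\ge1$ and $1+t_{k+1}\le2+t_k\le3t_k$, and (4) follows.

In case (b), let $d_k$ be the position of node $k$. Then $g_j^2=\gamma^{-j}$ for $j\le L$, and $N_k=\gamma^{-d_k}$. At a relay, $\eta_k<\gamma/(1-\gamma)$, so

$$\theta_k<\frac{\gamma^2}{(1-\gamma)(1-2\gamma)}.$$

Moreover, $t_k=\gamma+\dots+\gamma^k\ge\gamma$ and $1+t_{k+1}<1/(1-\gamma)$. So (4) holds if $(1-\gamma)^2(1-2\gamma)\ge\gamma$, which is true for $\gamma\le1/4$. ∎

### B. Proof of Theorem II.4

With $t_k=\sqrt{B_k/P_k}$ at the relays, (3) gives

$$w_kB_k+w_kt_kP_k=w_{k+1}(B_{k+1}+Q_{k+1}),\qquad 1\le k<K.$$

Sum these equalities, using $B_1=P_0-Q_1$ and $B_K=0$. The result is

$$P_0+\sum_{k\in\mathcal L}w_kt_kP_k=\sum_kw_kQ_k .$$

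So $R$ meets the bound of Theorem II.2 with equality. For fixed weights, the right side is strictly increasing in each rate. This proves the first claim.

Now let the relays be $1,\dots,L$, so that $\rho_1=\dots=\rho_{L+1}$. We show that in both cases the ratios are admissible at every point of $\mathscr R_{\rm ind}$. At any such point, $B_{k+1}\ge0$ gives $Q_{k+1}\le(1+t_k)^2P_k$ for $1\le k\le L$.

In case (a), let $\bar P$ be the common power. We have $\eta_k<1/3$, $\theta_k<1/6$ and $Q_{k+1}\ge3Q_k$. Therefore

$$t_k^2\bar P=B_k\ge\bar P-Q_k\ge\bar P-(1+t_k)^2\bar P/3,$$

which forces $t_k\ge1/2$. Also $t_{k+1}\le1+t_k$ by (3). Hence $\theta_k(1+t_{k+1})\le(2+t_k)/6\le t_k$.

In case (b), $Q_1=Q_2\,\eta/(1-\eta)$. Therefore

$$P_0=B_1+Q_1\le P_1\Big[t_1^2+\frac\eta{1-\eta}(1+t_1)^2\Big],$$

and the hypothesis forces $t_1\ge\theta$.

Let $R\notin\mathscr R_{\rm ind}$, and let $\lambda<1$ be the largest number with $\lambda R\in\mathscr R_{\rm ind}$. By continuity, some $B_k$ with $k\ge1$ vanishes at $\lambda R$. We have just shown that $B_k>0$ at the relays, and $B_{L+1}\ge\dots\ge B_K$ by (3). So $B_K=0$ at $\lambda R$, and the first claim shows that $R$ is not achievable. ∎

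### C. Proof of Theorem II.5

Part (a) is a case of Theorem II.3. For part (b), we add to DF a small two-letter linear relaying term, in the spirit of [20].

Group the channel uses in pairs. For small $\epsilon>0$ and real $x$, put

$$\Lambda=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad H_x=I+x\epsilon\Lambda,\qquad \Gamma_x=H_xH_x^{\mathsf T}=\begin{pmatrix}1&x\epsilon\\x\epsilon&1+x^2\epsilon^2\end{pmatrix}.$$

Note that $H_xH_y=H_{x+y}$ and $\det\Gamma_x=1$.

Let $S$, $U$ and $V$ be independent zero-mean Gaussian vectors in $\mathbb R^2$. In block $b$, their codewords carry $W_1[b]$, $W_3[b]$ and $W_3[b-1]$, respectively. The relay knows $V$, so it can form $J=S+U+Z_2$. The inputs are

$$X_0=S+U+\frac t{1+t}V,\qquad X_2=\frac1{1+t}V+\epsilon\Lambda J .$$

The relay input is strictly causal, and

$$Y_3=V+H_1(S+U)+\epsilon\Lambda Z_2+Z_3 .$$

The relay decodes $W_3[b]$. Node $1$ can do the same, since $N_1\le N_2$, and then decodes $W_1[b]$. Node $3$ uses a window of two blocks. The usual DF analysis shows that $(R_1,R_3)$ is achievable if

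$$2R_1\le I(S;Y_1|U,V),\qquad 2R_3\le\min\{I(U;Y_2|V),\ I(U,V;Y_3)\}. \tag{20}$$

Fix $R_1,R_3>0$. Put $p=N_1e^{2R_1}$, $s=p-N_1$ and $\lambda=N_3/(N_3-N_1)$. Choose

$$\Sigma_S=p\,\Gamma_{-\lambda}-N_1I .$$

The covariances of interference plus noise at nodes $2$ and $3$ are then

$$\Omega_2=\Sigma_S+N_2I,\qquad \Omega_3=p\,\Gamma_{1-\lambda}-N_1\Gamma_1+\epsilon^2N_2\Lambda\Lambda^{\mathsf T}+N_3I .$$

Direct calculation gives

$$\det\Omega_2=(s+N_2)^2+p(N_2-N_1)\lambda^2\epsilon^2,\qquad \det\Omega_3=(s+N_3)^2-(s+N_3)\chi\epsilon^2. \tag{21}$$

Let $\omega_k=e^{2R_3}\sqrt{\det\Omega_k}$ for $k=2,3$, and choose

$$\Sigma_U=\omega_2\Gamma_t-\Omega_2,\qquad \Sigma_V=\omega_3I-H_1\Sigma_UH_1^{\mathsf T}-\Omega_3 .$$

At $\epsilon=0$, the matrices $\Sigma_S$, $\Sigma_U$ and $\Sigma_V$ equal $sI$, $(s+N_2)(e^{2R_3}-1)I$ and $Q_3I$. So all three are positive definite for small $\epsilon$. By construction, the three mutual informations in (20) equal $2R_1$, $2R_3$ and $2R_3$.

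It remains to compute the power. We have $T_2-tX_2=H_{-t}J-Z_2$. The vector $H_{-t}J$ has covariance $\omega_2I$, and its cross-covariance with $Z_2$ has trace $2N_2$. Hence $\|T_2-tX_2\|^2=\omega_2-N_2$. Likewise, $\|T_3\|^2=\omega_3-N_3$. By (5) and (8), the total power is

$$P(\epsilon)=\frac{(\omega_2-N_2)+t(\omega_3-N_3)}{g_0^2(1+t)}.$$

By (7), $P(0)=\sum_kQ_k/G_k$. By (21), concavity of the square root and $p\le s+N_2$,

$$P(\epsilon)\le P(0)-\frac{e^{2R_3}\epsilon^2}{2g_0^2(1+t)}\Big[t\chi-(N_2-N_1)\lambda^2\Big].$$

The bracket is positive by (6). Thus a boundary point of $\mathscr R_{\rm tot}$ with positive rates is achievable with power strictly below $P$. For fixed $\epsilon$, the construction is continuous in $(R_1,R_3)$. So a neighborhood of that point is achievable with power $P$. ∎

**Remark 1.** If $N_1=N_2$, condition (6) holds for every $t>0$. The scheme is unchanged if nodes $1$ and $2$ are the same terminal. So, for the relay broadcast channel of [6] with independent noises, a stronger relaying destination and a total power constraint, DF is strictly suboptimal wherever both rates are positive. Theorem II.3 therefore cannot be extended to relays that have messages of their own.

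## VI. Summary and Discussions

DF with superposition coding has been shown to achieve the capacity region of a class of Gaussian broadcast relay networks with independent noises. Under a total power constraint, the class contains networks with any number of relays and destinations in any order. The converse shows that any information a relay passes on beyond its own knowledge requires slack in the entropy power inequality. Under the stated conditions, that slack costs at least as much power as it saves. For a weak relay between two destinations, optimality of DF changes at $1/N_1=1/N_2+1/N_3$.

The results have the following limits.

- The model has product-form gains and no backward links.
- Condition (4) is sufficient, and we do not claim that it is necessary.
- Under individual constraints, the whole region is determined only in the two cases of Theorem II.4. Otherwise that theorem identifies particular boundary points.
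- In case (b) of Theorem II.5 the capacity region remains unknown. The proof there suggests that a solution must combine decoding with linear filtering at the relay.
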